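# Optimal Unconditional Safety for Counterfactual Learning to Rank under All Position-Based Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker learned from clicks can be worse than the production ranker it replaces. Gupta, Oosterhuis and de Rijke introduced proximal ranking policy optimization (PRPO) to limit this loss without a model of the user. Their theorem is proved with clipping parameters that reward no change at all. We show that there are instances where every wider clipping range loses almost all utility.

We give a method, *nested ranking policy optimization* (NRPO), with a quantitative guarantee. For any chosen $\epsilon\in[0,1]$ and any clicks, it keeps a fraction $\epsilon$ of the production utility, for every query, relevance function and position-based metric. Given correctly ordered relevance scores, it is the best policy with this property on every instance and for all these metrics at once. We determine the exact worst-case price of this safety. For DCG, risking a fraction $\eta=1-\epsilon$ of the production utility secures about $1/\log_2(1/\eta)$ of the ideal utility, whereas mixing the two rankers secures only about $\eta$ on long lists. Under trust bias, NRPO also loses nothing on any of these metrics with high probability, and its regret is minimax optimal under uniform logging on large candidate sets.

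## 1 Introduction

Counterfactual learning to rank (CLTR) trains rankers on logged clicks and corrects for the way the results were displayed [14, 16]. The corrections rely on a click model and have high variance on small logs. Deploying the learned ranker can therefore do harm.

**Safe counterfactual learning to rank.** Gupta et al. [11] give two guarantees against such harm. The *conditional* one is a confidence bound for doubly robust (DR) estimation under trust bias. The *unconditional* one concerns PRPO: for every $\Delta\ge0$, some clipping parameters keep the utility of the learned ranking within $\Delta$ of the logging ranking.

**Limitations of the existing guarantees.** The unconditional theorem is proved by choosing parameters for which the logging ranking is itself optimal. It does not show that a positive risk budget buys any improvement, and in general PRPO cannot use such a budget safely (Proposition 3.2). The conditional bound concerns one policy fixed in advance. Both concern a single metric, whose position weights are themselves a belief about users.

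**Main contributions.** Our first contribution strengthens the unconditional theorem.

- NRPO is safe at every level $\epsilon$ for all position-based metrics. Given correctly ordered scores, no equally safe policy beats it on any of them (Theorem 4.2).
- We compute the exact worst-case trade-off between safety and utility (Theorem 4.3).
- We extend the guarantee to cascade and other submodular metrics (Theorem 4.4).

The underlying fact is that the optimal safe top-$k$ selections, computed separately for each $k$, always fit together into one ranking policy (Theorem 4.1).

Our second contribution is a conditional guarantee for the same method. It covers the learned policy, all position-based metrics and correlated clicks, with logarithmic dependence on the failure probability (Theorem 5.1). Theorem 5.2 gives a matching lower bound.

## 2 Related Work

**Counterfactual learning to rank.** Joachims et al. [14] corrected position bias with inverse propensities. Trust bias was modeled by Agarwal et al. [1] and put in affine form by Vardasbi et al. [22]. Oosterhuis [16] developed the DR estimator for that model.

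**Safe policy learning.** High-confidence deployment of rankers is studied in [10, 13, 17], and pessimism with click models in [5]. PRPO was introduced in [11] and reappears in [9, 12]. We know of no quantitative version of its guarantee. Guo et al. [8] control the utility of a stochastic ranker using calibration data, and Ganguly [7] bounds the change in DCG under specific random perturbations.

Two general ideas that we use come from reinforcement learning. One is to mix a new policy with the old one [15]. Mixing is unconditionally safe, and we take it as the baseline to beat. The other is to maximize the worst-case improvement over the old policy [18], which is our objective at each cutoff.

**Constraints on rank probabilities.** Optimizing rank probabilities and then decomposing them into rankings is common in fair ranking [19]. The closest work is by Singh, Kempe and Joachims [20]. Their $\phi$-fairness constraint is our Eq. (4) with a posterior-sampling reference policy. They show that mixing is suboptimal and solve a linear program for given position weights. Our results imply that sorting solves their program, with one solution for all weights, and that the same structure holds for separable concave objectives.

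Exchange arguments of the kind we use are classical in deadline scheduling [21], and monotonicity of optimal solutions is a standard tool in resource allocation [23].

## 3 Background

### 3.1 Learning to rank

Fix a query with a set $D$ of $n$ documents and relevance probabilities $R\in[0,1]^D$. Our guarantees hold per query, so they can be averaged over any query distribution.

A (position-based) *metric* is a vector $w_1\ge\dots\ge w_n\ge0$, with total $Z=\sum_kw_k>0$. Examples are precision@$K$ and DCG, where $w_k=1/\log_2(1+k)$. A policy $\pi$ is a distribution over rankings $y$, with utility

$$U(\pi)=\sum_d\omega(d\mid\pi)R(d),\qquad \omega(d\mid\pi)=\mathbb E_{y\sim\pi}\big[w_{\operatorname{rank}(d\mid y)}\big].$$

Let $F_\pi(d,k)$ be the probability that $\pi$ places $d$ in the top $k$, and put $F_\pi(S,k)=\sum_{d\in S}F_\pi(d,k)$. We write $F_0$ and $\omega_0$ for the logging policy $\pi_0$. Set $w_{n+1}=0$ and $\lambda_k=w_k-w_{k+1}\ge0$. Summation by parts gives

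$$U(\pi)=\sum_k\lambda_k\sum_dF_\pi(d,k)R(d),\qquad \sum_kk\lambda_k=Z.\tag{1}$$

### 3.2 Assumptions about user click behavior

The log consists of $N$ triples $(q_i,y_i,c_i)$ of a query, a ranking and clicks. We write $k_i(d)$ for the rank of $d$ in $y_i$. Among our results, only those of Section 5 use the following assumption.

**Assumption 3.1 (trust bias).** Given all logged queries and rankings, the click vectors $c_1,\dots,c_N$ are independent, and

$$P(c_i(d)=1)=\alpha_{k_i(d)}R(d\mid q_i)+\beta_{k_i(d)}.$$

The parameters $\alpha_k,\beta_k\ge0$ are known, satisfy $\alpha_k+\beta_k\le1$, and vanish for $k>K$. Clicks within one interaction may be arbitrarily dependent.

### 3.3 Safety in counterfactual learning to rank

Take $w_k=\alpha_k+\beta_k$ and $\kappa=1+\max_{k\le K}\beta_k/\alpha_k$. The safe DR bound [11, Theorem 4.1] states that, for a fixed $\pi$ and with probability at least $1-\delta$,

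$$U(\pi)\ge\hat U_{\rm DR}(\pi)-\kappa\sqrt{\frac{2Z}{N}\,\frac{1-\delta}{\delta}\,d_2(\omega\Vert\omega_0)},\tag{2}$$

where $d_2(\omega\Vert\omega_0)=Z^{-1}\sum_d\omega(d)^2/\omega_0(d)$.

Its proof treats documents as independent, and this cannot be dropped. Take $n=K>24$, $\alpha\equiv1$, $\beta\equiv0$, $R\equiv\frac12$, $N=1$ and $\delta=\frac14$, and let one fair coin decide all clicks. With probability $\frac12$ the estimate exceeds the utility by $K/2$, while the penalty is only $\sqrt{6K}$.

### 3.4 Proximal ranking policy optimization

Given signed relevance estimates $r(d)$, PRPO maximizes

$$\sum_{d:\,r(d)\ge0}r(d)\min\Big\{\frac{\omega(d)}{\omega_0(d)},\epsilon_+\Big\}+\sum_{d:\,r(d)<0}r(d)\max\Big\{\frac{\omega(d)}{\omega_0(d)},\epsilon_-\Big\}.$$

Let $y_0$ be the logging ranking and $y^*$ the maximizing ranking. The PRPO theorem [11, Theorem 5.1] says that, if all $r(d)\neq0$, then for each $\Delta\ge0$ there are $\epsilon_-,\epsilon_+$ with

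$$|U(y^*)-U(y_0)|\le\Delta.\tag{3}$$

The proof takes $\epsilon_-=\epsilon_+=1$. In general, no wider range works.

**Proposition 3.2.** *Let $n=2$ and $w_1>w_2>0$. There are $r$ and $R$ such that, for all $\epsilon_-\le1\le\epsilon_+$ not both equal to $1$, the unique maximizing ranking satisfies $U(y^*)=(w_2/w_1)U(y_0)$, where $U(y_0)=w_1$. For $\epsilon_-=\epsilon_+=1$, this ranking ties with $y_0$.*

*Proof.* Let $y_0=(d_1,d_2)$, $R=(1,0)$ and $r(d_1)<0<r(d_2)$. Swapping the documents lowers the utility from $w_1$ to $w_2$. It changes the objective by

$$|r(d_1)|\big(1-\max\{w_2/w_1,\epsilon_-\}\big)+r(d_2)\big(\min\{w_1/w_2,\epsilon_+\}-1\big).$$

This is zero if $\epsilon_-=\epsilon_+=1$ and positive otherwise. ∎

## 4 Method: Nested Ranking Policy Optimization (NRPO)

Fix $\epsilon\in[0,1]$ and write $\eta=1-\epsilon$. Call a policy $\pi$ **$\epsilon$-safe** if $U(\pi)\ge\epsilon U(\pi_0)$ for every metric and every $R$. This is equivalent to

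$$F_\pi(d,k)\ge\epsilon F_0(d,k)\quad\text{for all }d,k.\tag{4}$$

Necessity follows from precision@$k$ with $d$ as the only relevant document. Sufficiency follows from Eq. (1).

Let $U^*_\epsilon$ be the largest utility of an $\epsilon$-safe policy, for given $w$ and $R$. If nothing is assumed about clicks, any log can occur with any $R$. A method that promises this safety unconditionally must therefore satisfy Eq. (4) on every log, and can never exceed $U^*_\epsilon$.

Randomization is necessary. If $\epsilon>0$ and $\pi_0$ is a single ranking, no other single ranking satisfies Eq. (4).

### 4.1 Optimizing each cutoff separately

At cutoff $k$, the change $F_\pi(\cdot,k)-F_0(\cdot,k)$ made by an $\epsilon$-safe policy lies in

$$X_k=\Big\{x\in\mathbb R^D:\ \sum_dx(d)=0,\quad -\eta F_0(d,k)\le x(d)\le1-F_0(d,k)\Big\}.$$

Points chosen separately from $X_1,\dots,X_n$ usually do not describe a policy, since a document might be likelier to be in the top $k$ than in the top $k+1$. For optimal points this never happens.

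**Theorem 4.1 (nesting).** *Let $H(x)=\sum_dh_d(x(d))$, where each $h_d:\mathbb R\to\mathbb R$ is concave. Let $x_k$ be the maximizer of $H$ over $X_k$ with the smallest Euclidean norm. Then there is an $\epsilon$-safe policy $\hat\pi$ with*

$$F_{\hat\pi}(d,k)=F_0(d,k)+x_k(d)\quad\text{for all }d,k.$$

*Proof.* See Appendix A.1. ∎

NRPO takes an interval $[\ell(d),u(d)]$ for the relevance of each document, of width $b(d)=u(d)-\ell(d)$. It returns the policy $\hat\pi$ of Theorem 4.1 for the worst-case improvement

$$H(x)=\sum_d\min\{\ell(d)x(d),\,u(d)x(d)\}.\tag{5}$$

The intervals may be single points. The scores of any learned model, including one trained with DR, are thus valid inputs.

**Computation.** Maximizing Eq. (5) over $X_k$ is a fractional knapsack problem.

1. Give each document the probability $\epsilon F_0(d,k)$. A mass $\eta k$ remains.
2. Give each document two slots: one of size $\eta F_0(d,k)$ and value $u(d)$, and one of size $1-F_0(d,k)$ and value $\ell(d)$.
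3. Pour the remaining mass into the slots in decreasing order of value.

Ties at the last value used leave each $x(d)$ free in an interval. The smallest-norm solution clips one common constant to these intervals, chosen so that $\sum_dx(d)=0$. Each cutoff takes $O(n\log n)$ time. A Birkhoff–von Neumann decomposition [2] then gives the rankings to sample.

**Example.** Let $y_0=(d_1,d_2,d_3)$ and $\epsilon=\frac12$, with scores that prefer the reverse order. Mixing shows $(d_3,d_2,d_1)$ or $(d_1,d_2,d_3)$ with equal probability. NRPO shows $(d_3,d_2,d_1)$ or $(d_1,d_3,d_2)$. It is equally safe and always places the preferred document in the top two.

### 4.2 Safety and optimality

For a policy $\pi$, define the exposure that it moves at document $d$ as

$$m_\pi(d)=\sum_k\lambda_k\,|F_\pi(d,k)-F_0(d,k)|.$$

**Theorem 4.2 (main theorem).** *For any $\pi_0$, $\epsilon$ and intervals, the NRPO policy $\hat\pi$ has the following properties for all metrics simultaneously.*

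1. ***Unconditional safety.** For every $R$,*
$$U(\hat\pi)\ge\epsilon U(\pi_0)\qquad\text{and}\qquad|U(\hat\pi)-U(\pi_0)|\le\eta Z.$$
2. ***Optimality on every instance.** Suppose $\ell=u=\sigma$, where $R(d)>R(d')$ implies $\sigma(d)>\sigma(d')$. Then $U(\hat\pi)=U^*_\epsilon$.*
3. ***No loss under valid intervals.** Suppose $\ell\le R\le u$. Then for every $\epsilon$-safe $\pi$,*
$$U(\hat\pi)\ge U(\pi)-\sum_db(d)\,m_\pi(d).$$
*In particular, $U(\hat\pi)\ge U(\pi_0)$ and $U(\hat\pi)\ge U_\epsilon^*-2\eta Z\max_db(d)$.*
4. ***Gradual degradation.** If every $R(d)$ is within $\xi$ of its interval, then $U(\hat\pi)\ge U(\pi_0)-2\xi\eta Z$.*

*Proof.* See Appendix A.2. ∎

Part 1 gives the guarantee of Eq. (3) for $\hat\pi$, with the explicit choice $\eta=\min\{1,\Delta/Z\}$. Part 2 shows that the budget is put to use. The mixture that shows the ideal ranking with probability $\eta$, and follows $\pi_0$ otherwise, is $\epsilon$-safe. With correctly ordered scores, NRPO therefore closes at least a fraction $\eta$ of the gap to the ideal ranking. It can close far more, as we show next.

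### 4.3 The price of unconditional safety

The ideal ranking has utility $U^*_0$. The share of it that is always compatible with $\epsilon$-safety is

$$C_w(\epsilon)=\inf_{\pi_0,\,R\ne0}\ U^*_\epsilon/U^*_0.$$

By Theorem 4.2, NRPO with correctly ordered scores secures this share without knowing $w$.

**Theorem 4.3.** *For every metric,*

$$C_w(\epsilon)=\min_{1\le s\le n}\frac{\sum_k\lambda_k\min\{s,\ \eta k+\epsilon(k+s-n)_+\}}{w_1+\dots+w_s}.\tag{6}$$

*For DCG and $\eta>0$, this gives*

$$C_w(\epsilon)\ge\frac1{\log_2(1+\lceil1/\eta\rceil)},$$

*and $C_w(\epsilon)=(1+o(1))/\log_2(1/\eta)$ as $\eta\to0$, uniformly over $n\ge1/\eta$. If $w$ vanishes beyond rank $K$ and $n\ge2K$, then $C_w(\epsilon)=\eta$.*

*Proof.* See Appendix A.3. ∎

**Comparison with mixing.** Suppose that one document is relevant and $\pi_0$ ranks it last. Under DCG, the mixture obtains the share $\eta+\epsilon/\log_2(1+n)$, which tends to $\eta$ as $n$ grows. At $\eta=0.01$, NRPO secures more than $0.15$ on every instance and for every $n$.

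For a top-$K$ metric the two worst cases coincide, but individual instances differ. On the instance above, with $n>K$ and $\eta\le1/K$, the mixture gains $\eta w_1$ and NRPO gains $\eta Z$, by Lemma A.1. For precision@$K$ this is a factor $K$. The gain $\eta Z$ is also the most that Eq. (3) permits at $\Delta=\eta Z$, even for a method that protects only this one metric.

### 4.4 Beyond position-based metrics

A user who stops at the first satisfying result does not have a position-based utility. Write $T_k(y)$ for the set of the top $k$ documents of $y$. Such a user has the *cascade utility*

$$\sum_k\lambda_k\Big(1-\prod_{d\in T_k(y)}(1-R(d))\Big),$$

which is the expected reciprocal rank [4] when $w_k=1/k$. It is an example of a *submodular utility* $V(y)=\sum_kf_k(T_k(y))$, where each $f_k$ is monotone and submodular with $f_k(\emptyset)=0$.

**Theorem 4.4.** *Let $\pi_0$ be a single ranking $y_0$. For arbitrary intervals and every submodular utility,*

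$$\mathbb E_{y\sim\hat\pi}V(y)\ge\epsilon V(y_0).$$

*If $\ell\le R\le u$, then each ranking in the support of $\hat\pi$ is at least as good as $y_0$, under every metric and every cascade utility.*

*Proof.* See Appendix A.4. ∎

For a stochastic $\pi_0$, one can draw $y_0\sim\pi_0$ and apply NRPO to the draw. Averaging over $y_0$ shows that this variant has both guarantees in expectation, and that it secures $C_w(\epsilon)$ given correctly ordered scores. It needs no estimate of $F_0$. We do not claim part 2 of Theorem 4.2 for it.

## 5 Conditional Safety under Trust Bias

We now obtain the intervals from clicks. For $\alpha_k>0$, define

$$p_k=\beta_k+\alpha_k/2,\qquad v_k=p_k(1-p_k),\qquad g_k=\alpha_k/v_k.$$

Set $g_k=0$ if $\alpha_k=0$. For a query $q$, the information about $d$ and a weighted version of the affine estimator [22] are

$$J(d)=\sum_{i:q_i=q}g_{k_i(d)}\alpha_{k_i(d)},\qquad \tilde R(d)=\frac1{J(d)}\sum_{i:q_i=q}g_{k_i(d)}\big(c_i(d)-\beta_{k_i(d)}\big).$$

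Let $M\le NK$ be the number of query–document pairs with $J>0$, and put $L=\log(2\max\{M,1\}/\delta)$. If $J(d)\le9L$, use the interval $[0,1]$. Otherwise use the endpoints $\tilde R(d)\pm3\sqrt{L/J(d)}$, each clipped to $[0,1]$.

**Theorem 5.1.** *Under Assumption 3.1, with probability at least $1-\delta$, the following holds simultaneously for all queries, metrics, levels $\epsilon$ and $\epsilon$-safe policies $\pi$:*

$$U(\hat\pi)\ge U(\pi)-\sum_dm_\pi(d)\min\Big\{1,\ 6\sqrt{L/J(d)}\Big\}.\tag{7}$$

*On this event, $U(\hat\pi)\ge U(\pi_0)$ for every query and metric.*

*Proof.* See Appendix A.5. ∎

In contrast to Eq. (2), this bound applies to the learned policy and allows correlated clicks. Its penalty vanishes at $\pi=\pi_0$ and grows with $\sqrt{\log(1/\delta)}$ instead of $\sqrt{1/\delta}$. The worst-rank factor $\kappa$ is replaced by rank-specific information, which satisfies $g_k\alpha_k\ge(\alpha_k+\beta_k)/\kappa^2$. If the click model is wrong, part 1 of Theorem 4.2 still holds, for every $N$.

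Eq. (7) uses per-query counts, so its penalty is not smaller than that of Eq. (2) for every fixed policy. To generalize across queries, one can supply scores or intervals from a feature-based model to Theorem 4.2.

The next theorem shows that the rate cannot be improved in general.

**Theorem 5.2.** *Consider one query under Assumption 3.1, with $\pi_0$ uniform over rankings and $y_1,\dots,y_N$ drawn independently from it. Let $I=\frac1n\sum_kg_k\alpha_k>0$, let $\eta>0$, and let $w$ vanish beyond rank $K$.*

1. *For every $R$, with probability at least $1-2\delta$,*
$$U^*_\epsilon-U(\hat\pi)\le17\,\eta Z\min\Big\{1,\sqrt{\frac{\log(2n/\delta)}{NI}}\Big\}.$$
2. *Suppose that $n>8K^2$ and that all clicks are independent given the rankings. For every learner whose output $\pi$ is always $\epsilon$-safe, there is an $R$ such that, with probability at least $1/3$,*
$$U^*_\epsilon-U(\pi)\ge\frac18\,\eta Z\min\Big\{1,\sqrt{\frac{\log(n/(8K^2))}{NI}}\Big\}.$$

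*Proof.* See Appendix A.6. ∎

For fixed $\delta<1/6$ and $n\ge64K^4$, the two bounds agree up to a constant factor, for every safety level, top-$K$ metric and choice of $\alpha,\beta$. The learner in part 2 may know the metric and need not avoid a loss with high probability. NRPO thus provides its additional guarantees at no cost in rate.

## 6 Conclusion

The PRPO theorem shows that some parameter setting is safe. We have replaced it by a guarantee at every safety level, attained by one policy that is optimal for all position-based metrics when its scores are correctly ordered. With valid confidence intervals, the same method causes no loss at all.

Our optimality results compare against policies that are safe for all metrics. A policy that protects a single metric may gain more on some instances. The unconditional guarantee holds in expectation over the sampled ranking. The results are theoretical, and an empirical comparison with PRPO is left for future work.

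## A Appendix: Proofs

**Lemma A.1.** *Let $\pi$ be $\epsilon$-safe, and put $x^\pi_k=F_\pi(\cdot,k)-F_0(\cdot,k)$ and $S_t=\{d:R(d)>t\}$.*

*(a) We have $x_k^\pi\in X_k$. The positive and the negative part of any $x\in X_k$ each have total mass at most $\eta k$. Hence $\sum_dm_\pi(d)\le2\eta Z$.*

*(b) We have*

$$U^*_\epsilon=\int_0^1\sum_k\lambda_k\min\{|S_t|,\ \eta k+\epsilon F_0(S_t,k)\}\,dt,\tag{8}$$

*and NRPO attains this value for any scores $\sigma$ as in part 2 of Theorem 4.2.*

*Proof.* (a) Membership follows from Eq. (4), from $F_\pi\le1$ and from $F_\pi(D,k)=F_0(D,k)=k$. The negative part of $x$ has mass at most $\eta F_0(D,k)=\eta k$. The positive part has the same mass, because $x$ sums to zero. The last claim follows from $\sum_kk\lambda_k=Z$.

(b) For any $S\subseteq D$, we have $F_\pi(S,k)\le|S|$ and

$$F_\pi(S,k)=k-F_\pi(D\setminus S,k)\le k-\epsilon\big(k-F_0(S,k)\big)=\eta k+\epsilon F_0(S,k).$$

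Since $R(d)=\int_0^1\mathbf 1[d\in S_t]\,dt$, Eq. (1) shows that the right side of Eq. (8) is an upper bound on $U(\pi)$.

The NRPO policy $\hat\pi$ exists by Theorem 4.1, whose proof does not use this lemma. Its objective is $H(x)=\sum_d\sigma(d)x(d)$. Suppose that some $d\in S_t$ has $F_{\hat\pi}(d,k)<1$ and some $d'\notin S_t$ has $F_{\hat\pi}(d',k)>\epsilon F_0(d',k)$. Moving a little mass from $d'$ to $d$ stays in $X_k$ and increases $H$, because $\sigma(d)>\sigma(d')$. This contradicts optimality.

So either all documents in $S_t$ have probability $1$, or all others are at their lower bounds. In both cases $F_{\hat\pi}(S_t,k)$ equals one of its two upper bounds, and hence their minimum. ∎

### A.1 Proof of Theorem 4.1

Each $X_k$ is compact and convex and contains $0$, and $H$ is continuous and concave. The maximizers thus form a nonempty compact convex set, so $x_k$ is well defined.

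Put $\hat F(d,k)=F_0(d,k)+x_k(d)$ and $\hat F(d,0)=0$. Then $\epsilon F_0\le\hat F\le1$ and $\sum_d\hat F(d,k)=k$. In particular, $\hat F(d,n)=1$.

We claim that $\hat F(d,k)$ is nondecreasing in $k$. Suppose that $\hat F(d,k+1)<\hat F(d,k)$ for some $d$ and $1\le k<n$. Write $x=x_k$ and $x'=x_{k+1}$. Since $F_0$ is nondecreasing in $k$, we have $x'(d)<x(d)$. Both vectors sum to zero, so some $d'$ has $x'(d')>x(d')$. The following four strict inequalities hold:

$$\begin{aligned}
\hat F(d,k)&>\hat F(d,k+1)\ge\epsilon F_0(d,k+1)\ge\epsilon F_0(d,k),\\
x(d')&<x'(d')\le1-F_0(d',k+1)\le1-F_0(d',k),\\
\hat F(d,k+1)&<\hat F(d,k)\le1,\\
x'(d')&>x(d')\ge-\eta F_0(d',k)\ge-\eta F_0(d',k+1).
\end{aligned}$$

Let $\tilde x$ be $x$ with a mass $t>0$ moved from $d$ to $d'$. Let $\tilde x'$ be $x'$ with the same mass moved from $d'$ to $d$. For small $t$, the first two lines give $\tilde x\in X_k$, and the last two give $\tilde x'\in X_{k+1}$.

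Take also $2t\le\min\{x(d)-x'(d),\,x'(d')-x(d')\}$. In each of the two affected coordinates, the values of the two vectors then move strictly closer while their sum is unchanged. Concavity gives

$$H(\tilde x)+H(\tilde x')\ge H(x)+H(x'),$$

so $\tilde x$ and $\tilde x'$ are both maximizers. Strict convexity of the square gives

$$\|\tilde x\|^2+\|\tilde x'\|^2<\|x\|^2+\|x'\|^2.$$

This contradicts the choice of $x$ and $x'$, and proves the claim.

The matrix with entries $\hat F(d,k)-\hat F(d,k-1)$ is therefore nonnegative, and all its rows and columns sum to one. By Birkhoff's theorem [2], such a matrix is a convex combination of permutation matrices. This combination is a policy $\hat\pi$ with $F_{\hat\pi}=\hat F$, and it satisfies Eq. (4). ∎

### A.2 Proof of Theorem 4.2

By Eq. (1), every $\epsilon$-safe $\pi$ satisfies

$$U(\pi)-U(\pi_0)=\sum_k\lambda_k\langle x^\pi_k,R\rangle.$$

*Part 1.* The policy $\hat\pi$ is $\epsilon$-safe by Theorem 4.1. Lemma A.1(a) and $0\le R\le1$ give $|\langle x_k,R\rangle|\le\eta k$. Multiply by $\lambda_k$ and sum.

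*Part 2.* This is Lemma A.1(b).

*Part 3.* If $\ell\le R\le u$, then every $x$ satisfies

$$H(x)\le\langle x,R\rangle\le H(x)+\sum_db(d)|x(d)|.$$

Since $x_k$ maximizes $H$ over $X_k$, which contains $x_k^\pi$,

$$\langle x_k,R\rangle\ge H(x_k)\ge H(x^\pi_k)\ge\langle x^\pi_k,R\rangle-\sum_db(d)|x^\pi_k(d)|.$$

Multiply by $\lambda_k$ and sum. The two consequences follow by taking $\pi=\pi_0$, and by taking an optimal $\epsilon$-safe $\pi$ and applying Lemma A.1(a).

*Part 4.* Let $R'(d)$ be the point of $[\ell(d),u(d)]$ nearest to $R(d)$. Then $\langle x_k,R'\rangle\ge H(x_k)\ge H(0)=0$. Hence $\langle x_k,R\rangle\ge-\xi\|x_k\|_1\ge-2\xi\eta k$. Multiply by $\lambda_k$ and sum. ∎

### A.3 Proof of Theorem 4.3

Let $W(s)=w_1+\dots+w_s=\sum_k\lambda_k\min\{s,k\}$. At $\epsilon=0$, Eq. (8) gives $U^*_0=\int_0^1W(|S_t|)\,dt$.

If $|S|=s$, at most $n-s$ of the top $k$ documents lie outside $S$. So $F_0(S,k)\ge(k+s-n)_+$. Inserting this in Eq. (8) proves "$\ge$" in Eq. (6). Equality holds for $R=\mathbf 1_S$, with $S$ of the minimizing size and a logging ranking that places $S$ last.

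*DCG, lower bound.* Let $m=\lceil1/\eta\rceil$. The $k$-th minimum in the numerator of Eq. (6) is at least the number of $j\le s$ with $\min\{jm,n\}\le k$. For $k<n$ this follows from $\eta k\ge k/m$, and for $k=n$ both quantities equal $s$. The numerator is therefore at least

$$\sum_{j\le s}w_{\min\{jm,n\}}\ge\sum_{j\le s}\frac1{\log_2(1+jm)}.$$

Put $\theta=\log_2(1+m)\ge1$. Convexity of $z\mapsto z^\theta$ gives $((1+j)^\theta-1)/j\ge2^\theta-1=m$ for $j\ge1$. Thus $\log_2(1+jm)\le\theta\log_2(1+j)$, and the numerator is at least $W(s)/\theta$.

*DCG, upper bound.* Let $n\ge1/\eta$ and $m'=\lfloor1/\eta\rfloor$. The choice $s=1$ gives

$$C_w(\epsilon)\le\sum_k\lambda_k\min\{1,\eta k\}\le\frac{W(m')}{m'}=\frac{1+o(1)}{\log_2m'}.$$

*Top-$K$ metrics.* We always have $C_w(\epsilon)\ge\eta$, because $\min\{s,\eta k\}\ge\eta\min\{s,k\}$. If $n\ge2K$, the choice $s=K$ has numerator $\eta Z$ and denominator $Z$. ∎

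### A.4 Proof of Theorem 4.4

The first claim uses a standard sampling argument (cf. Feige [6]). Write $y_0=(d_1,\dots,d_n)$, fix $k$, and for $j\le k$ put

$$a_j=f_k(\{d_1,\dots,d_j\})-f_k(\{d_1,\dots,d_{j-1}\})\ge0.$$

For every set $S$, monotonicity and submodularity give

$$f_k(S)\ge f_k(S\cap T_k(y_0))\ge\sum_{j\le k:\ d_j\in S}a_j.$$

By Eq. (4), each $d_j$ with $j\le k$ lies in $T_k(y)$ with probability at least $\epsilon$. So $\mathbb Ef_k(T_k(y))\ge\epsilon\sum_{j\le k}a_j=\epsilon f_k(T_k(y_0))$. Sum over $k$.

For the second claim, let $y$ have positive probability under $\hat\pi$. Take $d\in T_k(y)\setminus T_k(y_0)$ and $d'\in T_k(y_0)\setminus T_k(y)$. Then $x_k(d)>0>x_k(d')$.

Moving a small mass $t$ from $d$ to $d'$ stays in $X_k$ and changes $H$ by $t(u(d')-\ell(d))$. This change cannot be positive, so

$$R(d)\ge\ell(d)\ge u(d')\ge R(d').$$

Thus $T_k(y)$ arises from $T_k(y_0)$ by replacing documents with equally many that are at least as relevant. Neither $\sum_{d\in T_k}R(d)$ nor $1-\prod_{d\in T_k}(1-R(d))$ can decrease. Multiply by $\lambda_k$ and sum. ∎

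### A.5 Proof of Theorem 5.1

We use Bernstein's inequality [3, Theorem 2.10]: if $Y_i$ are independent and centered, with $|Y_i|\le B$ and total variance at most $V$, then

$$P\Big(\Big|\sum_iY_i\Big|>\sqrt{2VL}+BL/3\Big)\le2e^{-L}.$$

Let $\alpha_k>0$. Both $p_k$ and $1-p_k$ are at least $\alpha_k/2$, and one of them is at least $\frac12$. Hence $v_k\ge\alpha_k/4$ and $g_k\le4$.

The click variance $\varphi_k(r)=(\alpha_kr+\beta_k)(1-\alpha_kr-\beta_k)$ is concave and nonnegative on $[0,1]$. Therefore

$$\varphi_k(r)\le\varphi_k(r)+\varphi_k(1-r)\le2\varphi_k(\tfrac12)=2v_k.$$

Condition on the queries and rankings, which fixes $J$, $M$ and $L$. Take a pair with $J=J(d)>9L$. Then $J\cdot(\tilde R(d)-R(d))$ is a sum of independent centered terms bounded by $4$. Their total variance is at most $2J$, because $g_k^2v_k=g_k\alpha_k$. Except with probability $2e^{-L}=\delta/M$,

$$|\tilde R(d)-R(d)|\le2\sqrt{L/J}+\frac{4L}{3J}\le3\sqrt{L/J}.$$

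All other pairs have the interval $[0,1]$. By a union bound, all intervals are valid with probability at least $1-\delta$. Their widths are at most $\min\{1,6\sqrt{L/J(d)}\}$. This event does not depend on $w$, $\epsilon$ or $\pi$, so part 3 of Theorem 4.2 completes the proof. ∎

### A.6 Proof of Theorem 5.2

*Upper bound.* Put $L'=\log(2n/\delta)\ge L$. On the event of Theorem 5.1, the regret is at most $2\eta Z\max_db(d)\le2\eta Z$. This suffices if $NI<32L'$, because $17/\sqrt{32}>2$.

Suppose now that $NI\ge32L'$. Each $J(d)$ is a sum of $N$ independent terms in $[0,4]$ with mean $I$. The multiplicative Chernoff bound gives

$$P\big(J(d)<NI/2\big)\le e^{-NI/32}\le\delta/(2n).$$

So with probability at least $1-2\delta$, all intervals are valid and have width at most $6\sqrt{2L'/(NI)}$. The claim follows from $12\sqrt2<17$.

*Lower bound.* Set

$$\gamma=\frac12\min\Big\{1,\sqrt{\frac{\log(n/(8K^2))}{NI}}\Big\}.$$

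For each set $A$ of $K$ or $K-1$ documents, let $P_A$ be the law of the log and the learner's internal randomness under $R=\frac12+\gamma\mathbf 1_A$. For the learner's output $\pi$, define

$$z(d)=\frac1{\eta Z}\sum_k\lambda_k\big(F_\pi(d,k)-\epsilon k/n\big).$$

Since $F_0(d,k)=k/n$, Eq. (4) shows that $z$ is a probability vector. For $|A|=K$,

$$U(\pi)=Z/2+\gamma\big(\epsilon ZK/n+\eta Z\,z(A)\big).$$

For $k\le K$ we have $\eta k+\epsilon Kk/n\le K$. By Eq. (8), $U^*_\epsilon$ therefore equals the same expression with $z(A)$ replaced by $1$. The regret is $\gamma\eta Z(1-z(A))$.

Fix a set $B$ of size $K-1$ and a document $a\notin B$. Let $\Lambda_a=dP_{B\cup\{a\}}/dP_B$. The two laws differ only in the clicks on $a$. At a rank $k$ with $\alpha_k>0$, its click probabilities are $p_k+\gamma\alpha_k$ and $p_k$. The likelihood ratio of that click has second moment $1+\gamma^2\alpha_k^2/v_k$. At other ranks the ratio is $1$. The rank of $a$ is uniform, so

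$$\mathbb E_B\Lambda_a^2=(1+\gamma^2I)^N\le e^{N\gamma^2I}\le\frac n{8K^2}.$$

Because $z$ is a probability vector,

$$\sum_{a\notin B}\mathbb E_{B\cup\{a\}}z(a)=\mathbb E_B\sum_{a\notin B}\Lambda_az(a)\le\mathbb E_B\Big(\sum_{a\notin B}\Lambda_a^2\Big)^{1/2}\le\sqrt{\frac{(n-K+1)\,n}{8K^2}}.$$

Sum over all $B$. Each pair $(A,a)$ with $|A|=K$ and $a\in A$ appears exactly once. Using $\binom n{K-1}/\binom nK=K/(n-K+1)$ and $n-K+1\ge n/2$, we get

$$\binom nK^{-1}\sum_{|A|=K}\mathbb E_Az(A)\le\sqrt{\frac n{8(n-K+1)}}\le\frac12.$$

Some $A$ therefore has $\mathbb E_Az(A)\le\frac12$. By Markov's inequality, $z(A)\le\frac34$ with probability at least $\frac13$. On that event the regret is at least $\gamma\eta Z/4$. ∎
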